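\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Cc}{\set{C}_{\textnormal{c}}}
\newcommand{\Cnc}{\set{C}_{\textnormal{nc}}}
\newcommand{\Prc}{\mathrm{Pr}_{\textnormal{c}}}
\newcommand{\Prnc}{\mathrm{Pr}_{\textnormal{nc}}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Lapidoth--Ni--Wang Theorem on Causal and Noncausal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-alphabet bipartite networks whose receivers all know the state are considered. The state sequence is autonomous and obeys the weak law of large numbers, and the network is memoryless given the states. Lapidoth, Ni, and Wang showed that the capacity region is then the same whether the encoders learn the states causally or noncausally. A simpler proof is given, in which the noncausal code is run on an independent copy of the state sequence. The code symbols are scheduled as in the original proof, but no typical sequence has to be selected, and the error analysis reduces to one inequality that holds at all blocklengths.
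\end{abstract}

\section{Introduction}

The capacity of a single-user channel with independent and identically distributed states was found by Shannon \cite{Shannon} for an encoder that learns the states as they occur, and by Gel'fand and Pinsker \cite{GP} for one that knows them in advance; see \cite{KSM} for a survey. The second capacity can exceed the first, but not when the receiver also knows the states \cite{Jafar}. In that case capacity can be achieved by treating the times at which each state occurs as a separate channel, as in the multiplexing scheme of Goldsmith and Varaiya \cite{GV}; see also \cite[Sec.~7.4.1]{EGK}.

Lapidoth, Ni, and Wang \cite{LNW} recently extended this equivalence to all finite-alphabet \emph{bipartite} networks, in which no node both transmits and receives. They assume that all receivers know the states, that the states are autonomous and obey the weak law of large numbers, and that the network is memoryless given the states. Their proof has two parts. The first selects a reference state sequence that is strongly typical and on which a given noncausal code also has a small probability of error. That such a sequence exists is shown by combining the law of large numbers with a Markov-type estimate. The second part pairs the positions of the reference sequence with channel uses of the same state. Typicality and a second appeal to the law of large numbers show that a slightly longer block is likely to supply enough of them. This is the only earlier proof of which we are aware.

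Here we show that the first part can be dispensed with. We let the nodes make up a state sequence, by drawing an independent copy of the true one. Because the copy has the right distribution, the noncausal code has \emph{exactly} its original probability of error on it. The only new source of error is that the channel may supply some state less often than the copy requires, and the law of large numbers is needed only to show that this is unlikely. Typical sets, types, and the search for a sequence meeting two conditions at once all disappear, along with their tolerance parameters. The inequality that remains also covers nonvanishing error probabilities and compares different state processes (Remarks~\ref{rem:eps} and~\ref{rem:law}).

The theorem and the pairing rule are due to \cite{LNW}, and fixing shared randomness by averaging is the usual random-coding argument. Our contribution is to use the independent copy in place of the selected reference sequence. No result of \cite{LNW}, and no coding theorem, is used in the proof.

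\section{Problem Setup}\label{sec:setup}

The model is that of \cite{LNW}. There are $k$ transmitters and $\ell$ receivers, and no node is both. When the inputs are $\mathbf{x}=(x_1,\ldots,x_k)$ and the state is $s\in\set{S}$, the outputs $\mathbf{y}=(y_1,\ldots,y_\ell)$ have the probability mass function (PMF) $W(\mathbf{y}\,|\,\mathbf{x},s)$. All alphabets are finite. Let $N(s\,|\,s^n)$ count the occurrences of $s$ in $s^n$. The states $S_1,S_2,\ldots$ obey the weak law of large numbers: for some PMF $P_S$ of support $\set{S}$,
\begin{equation}\label{eq:WLLN}
\frac{1}{n}N(s\,|\,S^n)\to P_S(s)>0 \quad\text{in probability},\qquad s\in\set{S}.
\end{equation}

At blocklength $n$ and rate vector $\mathbf{R}=(R_1,\ldots,R_\Sigma)$, the messages $M=(M_1,\ldots,M_\Sigma)$ are independent, with $M_\sigma$ uniform on $\{1,\ldots,\lfloor 2^{nR_\sigma}\rfloor\}$. Encoder~$a$ holds the messages $M_{\set{I}_a}$, and Decoder~$b$ wants the messages $M_{\set{J}_b}$, where $\set{I}_a,\set{J}_b\subseteq\{1,\ldots,\Sigma\}$. In a \emph{noncausal} code, Encoder~$a$ sends $f_{a,i}(M_{\set{I}_a},S^n)$ at Time~$i$. We write $\mathbf{f}_i(M,S^n)$ for the $k$-tuple of these symbols. The code is \emph{causal} if each $f_{a,i}$ depends on $S^n$ only through $S^i$. In either case Decoder~$b$ knows the states and guesses $\phi_b(Y_b^n,S^n)$.

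The states are autonomous, so their law does not depend on the code and they are independent of $M$. The network is memoryless given the states:
\begin{equation}\label{eq:memoryless}
\Pr\{\mathbf{Y}^n=\mathbf{y}^n\,|\,M=\mu,\,S^n=s^n\}
=\prod_{i=1}^n W\bigl(\mathbf{y}_i\,\big|\,\mathbf{f}_i(\mu,s^n),s_i\bigr).
\end{equation}

Let $\set{E}$ be the event that some decoder guesses wrongly. A rate vector is achievable if there are codes of these rates, one for each blocklength, along which $\Pr\{\set{E}\}\to0$. The closure of the set of achievable rate vectors is denoted $\Cc$ for causal codes and $\Cnc$ for noncausal codes.

As usual, it is enough to exhibit codes with \emph{at least} the required numbers of messages. Indeed, if each message set is replaced, independently, by a uniformly drawn subset of the required size, then the expected probability of error is unchanged, so some choice of subsets does not increase it.

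\section{Main Result and Proof}

\begin{theorem}[Lapidoth, Ni, and Wang \cite{LNW}]\label{thm}
Consider a finite-alphabet bipartite network whose receivers all know the states. If the states are autonomous and satisfy \eqref{eq:WLLN}, and if the network satisfies \eqref{eq:memoryless}, then
\begin{equation}
\Cc=\Cnc.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Causal codes are special noncausal codes, so only $\Cnc\subseteq\Cc$ needs proof. Take a noncausal code $(f,\phi)$ of blocklength $n$. Let $e(\mu,s^n)$ be its probability of error when the messages are $\mu$ and the states are $s^n$, so that its average probability of error is $\Prnc\{\set{E}\}=\mathrm{E}[e(M,S^n)]$. We build from it a causal code of any given blocklength $m$ for the same messages.

Draw $T^n$ with the law of $S^n$, independently of the messages and the true states, and give it to all nodes in advance. For every $s$ and $r$, pair the $r$-th occurrence of $s$ in $T^n$ with the $r$-th occurrence of $s$ in $S^m$, if both exist. When Position~$j$ of $T^n$ is paired with Time~$i$, Encoder~$a$ sends $f_{a,j}(M_{\set{I}_a},T^n)$ at Time~$i$, and Decoder~$b$ sets $Z_{b,j}=Y_{b,i}$. Inputs and entries $Z_{b,j}$ that are left unspecified are set to fixed symbols. Decoder~$b$ guesses $\phi_b(Z_b^n,T^n)$. Each realization of $T^n$ thus specifies a causal code, because $T^n$ and $S^i$ determine which position, if any, is paired with Time~$i$.

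All $n$ positions are paired unless the event
\begin{equation}
\set{F}=\bigl\{N(s\,|\,T^n)>N(s\,|\,S^m)\ \text{for some } s\in\set{S}\bigr\}
\end{equation}
occurs. Condition on a value of $(M,T^n,S^m)$ outside $\set{F}$. The positions are paired with distinct times, and at the time paired with Position~$j$ the state is $T_j$ and the inputs are $\mathbf{f}_j(M,T^n)$. By \eqref{eq:memoryless} at blocklength $m$, the retained outputs $\mathbf{Z}^n$ therefore have the PMF $\prod_{j=1}^n W(\mathbf{z}_j\,|\,\mathbf{f}_j(M,T^n),T_j)$. This is the output law of the noncausal code when the states are $T^n$, so the conditional probability of error is $e(M,T^n)$. Since $(M,T^n)$ has the law of $(M,S^n)$, the probability of error of the new scheme satisfies
\begin{equation}\label{eq:key}
\Prc\{\set{E}\}\le \mathrm{E}[e(M,T^n)]+\Pr\{\set{F}\}=\Prnc\{\set{E}\}+\Pr\{\set{F}\}.
\end{equation}
The left-hand side is an average over $T^n$, so some realization of $T^n$ gives a deterministic causal code obeying the same bound.

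Now let $\mathbf{R}$ be achievable with noncausal codes, and fix $0<\theta<1$. Apply the construction to these codes with $n=\lceil\theta m\rceil$, and let $m\to\infty$. By \eqref{eq:WLLN}, for each of the finitely many states $s$,
\begin{equation}\label{eq:surplus}
\frac{N(s\,|\,S^m)-N(s\,|\,T^n)}{m}\to(1-\theta)P_S(s)>0\quad\text{in probability}.
\end{equation}
Hence $\Pr\{\set{F}\}\to0$, and the right-hand side of \eqref{eq:key} tends to zero. Since $nR_\sigma\ge m\theta R_\sigma$, the vector $\theta\mathbf{R}$ is achievable with causal codes. Letting $\theta\uparrow1$ gives $\mathbf{R}\in\Cc$, and taking the closure gives $\Cnc\subseteq\Cc$.
\end{IEEEproof}

\medskip

The same proof yields two further statements, both under the assumptions of Theorem~\ref{thm}.

\begin{remark}\label{rem:eps}
Fix $\epsilon\in[0,1)$, and relax the definition of achievability to $\limsup\Pr\{\set{E}\}\le\epsilon$. The causal and noncausal regions still coincide, because the bound \eqref{eq:key} exceeds $\Prnc\{\set{E}\}$ only by a vanishing term.
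\end{remark}

\begin{remark}\label{rem:law}
For given $W$ and message assignments, the capacity region depends on the state process only through $P_S$. To see this, take a second autonomous state process satisfying \eqref{eq:WLLN} with the same $P_S$. Start from noncausal codes for the second process, and draw $T^n$ according to its law. Then \eqref{eq:key} holds with $\Prnc\{\set{E}\}$ computed under the second process, and \eqref{eq:surplus} is unchanged. The noncausal region of the second process is thus contained in the causal region of the first. Exchanging the two processes shows that all four regions are equal.
\end{remark}

\begin{thebibliography}{9}

\bibitem{Shannon}
C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, pp.~289--293, 1958.

\bibitem{GP}
S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Contr. Inform. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

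\bibitem{KSM}
G.~Keshet, Y.~Steinberg, and N.~Merhav, ``Channel coding in the presence of side information,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~4, no.~6, pp.~445--586, 2008.

\bibitem{Jafar}
S.~A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, pp.~5468--5474, 2006.

\bibitem{GV}
A.~J. Goldsmith and P.~P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, pp.~1986--1992, 1997.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{LNW}
A.~Lapidoth, B.~Ni, and L.~Wang, ``The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers,'' arXiv:2604.25504, Apr. 2026.

\end{thebibliography}

\end{document}
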